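# Almost Everywhere Nonconvex Separation Theorems in Separable Banach Lattices and Applications in Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** [**Purposes**] Under Assumption B via quasi relative interior, the nonconvex separation theorem gives only an inclusion, and the resulting scalar test for weak efficiency is only necessary. We ask whether a well chosen direction makes the test correct almost everywhere, and how many directions make it correct everywhere. [**Methods**] Common lower bounds of quasi interior points are studied by lattice, measure and category arguments. [**Findings**] For the positive cone of a separable Banach lattice, exactly one of two cases occurs. Either every Borel problem with a probability measure on its feasible set has a direction that is correct almost everywhere, or there is a continuous problem on $[0,1]$ for which every direction is wrong almost everywhere. The first case holds if and only if the norm and the Chebyshev seminorm of the extreme rays of the dual cone have the same order bounded null sequences. If the cone has empty interior, the number of directions needed for correctness everywhere lies between the dominating number $\mathfrak d$ and the cofinality $\mathrm{cof}(\mathcal N)$ of the null ideal. It is $\mathfrak d$ in the first case, and it is $\mathrm{cof}(\mathcal N)$ in the second case if the norm is order continuous. [**Conclusions**] For $1\le p<\infty$, one direction adapted to the problem and the measure suffices almost everywhere in $l^p$, whereas in $L^p[0,1]$ even countably many may not.

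**Keywords:** nonconvex separation theorems; quasi interior; Banach lattices; weakly efficient solutions; nonlinear scalarization

The nonconvex separation theorem of Gerth and Weidner [1] is a basic tool of vector optimization. When the ordering cone has an interior point, it turns weak efficiency into a scalar condition, and every interior point serves equally well as the direction of the Gerstewitz functional. Flores-Bazán and Hernández [2] extended this to general ordering sets by means of Assumption B. The sublevel sets of the functional are now known for arbitrary sets and directions [3-4].

Many natural cones have no interior point, and one then uses the quasi relative interior of Borwein and Lewis [5]. Xia et al. [6] and Gutiérrez [7] studied the corresponding weak solutions for improvement sets, and obtained linear scalarizations under generalized convexity. For nonconvex problems, Zhao, Zhu and Wang [8] formulated Assumption B via generalized interiors. They obtained exact separation for the relative interior and the relative algebraic interior, but only an inclusion for the quasi relative interior. Their Example 3 gives a direction in $l^p$ and a point that it misses. Their scalar test may therefore accept points that are not weakly efficient.

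In that example the direction is fixed first and the point is chosen to defeat it. In an application the problem comes first. This leads to two questions that, to our knowledge, have not been considered. Can the direction be chosen so that the falsely accepted points form a null set? How many directions are needed to exclude all of them?

In this paper we answer the first question for the positive cones of all separable Banach lattices (Corollary 1, Theorems 6 and 7). The deciding property is equivalent to local convexity of the unbounded norm topology, which Kandić, Marabeh and Troitsky [9] characterized for order continuous norms. For the second question we prove a lower bound for closed convex sets in separable Banach spaces and an upper bound for separable Banach lattices. We also find the exact number for a class of lattices that includes all separable order continuous ones (Theorems 4 and 5). The counting uses methods of Bartoszyński [10] and Fremlin [11].

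## 1 Preliminaries

Throughout, $Y\ne\{0\}$ is a real separable Banach space. We write $\mathbf N^+$ for the positive integers and $\mathbf R_{++}$ for the positive reals. For a convex set $S\subset Y$,

$$\mathrm{qi}S=\{y\in S\mid \mathrm{cl\,cone}(S-y)=Y\},\qquad \mathrm{qri}S=\{y\in S\mid \mathrm{cl\,cone}(S-y)\text{ is a subspace}\},$$

and $\mathrm{ri}S$ is the interior of $S$ in its closed affine hull. If $S-S=Y$, then $\mathrm{qri}S=\mathrm{qi}S$.

Let $S$ be closed, convex and proper, that is, $\varnothing\ne S\ne Y$. We call $q\ne0$ *admissible* for $S$ if Assumption B via quasi relative interior [8] holds:

$$S+\mathbf R_{++}q\subset\mathrm{qri}S .$$

The Gerstewitz functional is $\varphi_{q,S}(y)=\inf\{t\in\mathbf R\mid y\in tq-S\}$, with $\inf\varnothing=+\infty$. By definition,

$$\varphi_{q,S}(-y)<0\iff y-tq\in S\ \text{ for some }t>0. \tag{1}$$

When (1) holds we say that $q$ *detects* $y$. Since $\varphi_{q,S}(y+\lambda q)=\varphi_{q,S}(y)+\lambda$, we state separation results at level $0$ only.

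When $Y$ is a Banach lattice, $K$ denotes its positive cone and $K^*$ the dual cone. Detection then refers to $S=K$ unless another set is named. We use the following standard facts [12, Chapter II]. The set $\mathrm{qi}K$ is nonempty, and for $y\in K$,

$$y\in\mathrm{qi}K\iff y^*(y)>0\ \ \forall y^*\in K^*\setminus\{0\}\iff \|(z-ny)^+\|\to0\ \ \forall z\in K. \tag{2}$$

Hence the admissible directions for $K$ are exactly the points of $\mathrm{qi}K$.

We fix $u\in\mathrm{qi}K$ with $\|u\|=1$. The ideal $\bigcup_n[-nu,nu]$ is dense in $Y$. By Kakutani's theorem we identify it, as a vector lattice, with $C(\Omega)$ for a compact Hausdorff space $\Omega$, so that $u$ becomes the constant $1$. The symbol $\|\cdot\|$ always denotes the norm of $Y$.

The first lemma is known (compare [13]), and we include its short proof.

**Lemma 1** If $S\subset Y$ is nonempty, closed and convex, then $\mathrm{qri}S$ is a $G_\delta$ set, and hence a Polish space.

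**Proof** Let $(s_j)$ be dense in $S$. A point $y\in S$ lies in $\mathrm{qri}S$ if and only if $y-s_j\in\mathrm{cl\,cone}(S-y)$ for every $j$. For fixed $j$, this says that the nonnegative upper semicontinuous function $y\mapsto\inf\{\|y-s_j-t(s-y)\|\mid t\ge0,\ s\in S\}$ vanishes, which is a $G_\delta$ condition. ∎

**Lemma 2** Let $Y$ be a Banach lattice.

(i) If $w_m\in K$, $\|w_m\|\to0$, $c_m>0$ and $\sum_m c_m<\infty$, then $\sum_m c_m(u-w_m)^+\in\mathrm{qi}K$.

(ii) If $a=(a_n)$ is a sequence in $K$ with $\|a_n\|\le2^{-n}$, then

$$F(a)=\sum_{m\ge1}2^{-m}\Big(u-\sum_{n\ge m}a_n\Big)^+$$

belongs to $[0,u]\cap\mathrm{qi}K$, and

$$F(a)\le(u-a_n)^++2^{-n}u,\qquad\forall n\in\mathbf N^+. \tag{3}$$

**Proof** (i) If $y^*\in K^*$ vanishes at the sum, then it vanishes at each $(u-w_m)^+$, and so at their limit $u$. Thus $y^*=0$, and (2) applies.

(ii) The first assertion follows from (i). For (3), bound the positive parts with $m\le n$ by $(u-a_n)^+$ and the others by $u$. ∎

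## 2 Separation theorems via one direction

Zhao, Zhu and Wang proved the following result [8, Theorem 4], which we state for closed sets and level $0$.

**Theorem 1** If $q$ is admissible for $S$, then (i) $\{y\mid\varphi_{q,S}(y)<0\}\subset-\mathrm{qri}S$; (ii) $\{y\mid\varphi_{q,S}(y)\le0\}=-S$.

In this section $Y$ is a separable Banach lattice and $S=K$. We determine when $q$ can be chosen so that (i) is an equality almost everywhere.

Let $H$ be the set of lattice homomorphisms $h:Y\to\mathbf R$ of norm one. These are the normalized generators of the extreme rays of $K^*$, and they play the role of the individual objectives. Define the *Chebyshev seminorm* by $\|y\|_H=\sup_{h\in H}|h(y)|$, with $\|y\|_H=0$ if $H=\varnothing$.

**Definition 1** $Y$ has *property (C)* if every order bounded sequence $(y_n)$ with $\|y_n\|_H\to0$ satisfies $\|y_n\|\to0$.

Recall that the *unbounded norm topology* is the linear topology in which the sets $U_\varepsilon=\{y\mid\||y|\wedge u\|<\varepsilon\}$ form a base at zero [9, Theorem 3.2].

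**Lemma 3** The following statements are equivalent.

(i) $Y$ has property (C).

(ii) For every $\eta>0$ there is $\varepsilon>0$ such that $\|u\wedge(a_1\vee\cdots\vee a_m)\|\le\eta$ for all $m\in\mathbf N^+$ and all $a_1,\dots,a_m\in K$ of norm at most $\varepsilon$.

(iii) The unbounded norm topology is locally convex.

**Proof** (i)⇒(ii). If (ii) fails, there are $\eta>0$ and finite families $(a_{n,k})_k$ in $K$ with $\|a_{n,k}\|\le1/n$ such that $y_n=u\wedge\bigvee_ka_{n,k}$ has norm greater than $\eta$. For $h\in H$ we have $0\le h(y_n)\le\max_kh(a_{n,k})\le1/n$. So (C) fails.

(ii)⇒(i). Take $\eta,\varepsilon$ as in (ii), and let $y\in[0,u]$ satisfy $\|y\|_H<\varepsilon\eta$. We claim that $\|y\|\le2\eta$.

Let $\omega\in\Omega$ with $y(\omega)\ge\eta$. Then some $a\in C(\Omega)$ satisfies $a\ge0$, $\|a\|\le\varepsilon$ and $a(\omega)>1$. Otherwise $|z(\omega)|\le\|z\|/\varepsilon$ for all $z\in C(\Omega)$, so evaluation at $\omega$ extends to a lattice homomorphism $h$ on $Y$ with $0<\|h\|\le1/\varepsilon$. This gives $\eta\le h(y)\le\|y\|_H/\varepsilon<\eta$, which is impossible.

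By compactness, there are finitely many such functions $a_k$ for which the open sets $\{a_k>1\}$ cover $\{y\ge\eta\}$. Hence $y\le\eta u+u\wedge\bigvee_ka_k$, and the claim follows.

Now let $|y_n|\le z$ and $\|y_n\|_H\to0$. By the claim, $\||y_n|\wedge u\|\to0$. For every $N\in\mathbf N^+$,

$$|y_n|\le N(|y_n|\wedge u)+(z-Nu)^+ .$$

Letting $n\to\infty$ and then $N\to\infty$, we obtain $\|y_n\|\to0$ from (2).

(ii)⇒(iii). If $y$ is a convex combination of $y_1,\dots,y_m\in U_\varepsilon$, then $|y|\wedge u\le\bigvee_k(|y_k|\wedge u)$. Hence $\mathrm{conv}\,U_\varepsilon\subset U_{2\eta}$.

(iii)⇒(ii). Choose $0<\delta<\eta/2$ with $\mathrm{conv}\,U_{2\delta}\subset U_{\eta/2}$. Let $a_1,\dots,a_m\in K$ have norm at most $\delta^2$, and put $b_k=(a_k-\delta u)^+$. The inequality $(mb_k)\wedge u\le a_k/\delta$ holds when $a_k$ and $u$ are nonnegative numbers, and therefore in every vector lattice. Thus $mb_k\in U_{2\delta}$ and $\sum_kb_k\in U_{\eta/2}$. Since $u\wedge\bigvee_ka_k\le\delta u+u\wedge\sum_kb_k$, statement (ii) holds with $\varepsilon=\delta^2$. ∎

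**Remark 1** By Lemma 3 and [9, Theorem 5.2], a lattice $Y$ with order continuous norm has (C) if and only if it is atomic, that is, equal to the band generated by its atoms. So $c_0$ and $l^p$ have (C), and $L^p[0,1]$ does not $(1\le p<\infty)$. By Lemma 3(ii), every separable AM-space, such as $C_0(\mathbf R^n)$, also has (C).

**Theorem 2** Let $Y$ have property (C).

(i) If $A_1\subset A_2\subset\cdots$ are nonempty compact subsets of $\mathrm{qi}K$, then there are $q\in\mathrm{qi}K$ and $n_j\in\mathbf N^+$ such that $q\le n_jy$ for all $j$ and all $y\in A_j$. In particular, $q$ detects every point of $\bigcup_jA_j$.

(ii) For every Borel probability measure $\nu$ on $Y$ there is $q\in\mathrm{qi}K$ such that the sets $\{y\mid\varphi_{q,K}(y)<0\}$ and $-\mathrm{qi}K$ differ by a $\nu$-null set.

**Proof** We first prove the following claim: for every $\eta>0$ there is $\varepsilon>0$ such that each nonempty compact set $B\subset[0,u]$ with $\max_{b\in B}\|b\|\le\varepsilon$ has an upper bound of norm at most $\eta$. The argument adapts the classical proof that compact subsets of AM-spaces are order bounded (see [14]).

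Choose $\varepsilon_i\downarrow0$ such that $\varepsilon_i$ corresponds to $2^{-i}\eta$ in Lemma 3(ii), and put $\varepsilon=\varepsilon_1$. Let $B_0=\{0\}$, and for $i\ge1$ let $B_i\subset B$ be a finite $\varepsilon_{i+1}/2$-net of $B$. Put

$$g_i=\bigvee\big\{|b'-b''|\ \big|\ b'\in B_i,\ b''\in B_{i-1},\ \|b'-b''\|\le\varepsilon_i\big\}.$$

This is a finite supremum of elements of $[0,u]$, so $\|g_i\|\le2^{-i}\eta$. Given $b\in B$, put $b_0=0$ and choose $b_i\in B_i$ with $\|b-b_i\|\le\varepsilon_{i+1}/2$. Then $\|b_i-b_{i-1}\|\le\varepsilon_i$ for all $i\ge1$, and

$$b=\sum_i(b_i-b_{i-1})\le\sum_ig_i.$$

This proves the claim.

(i) By (2) and Dini's theorem, $\|(u-ny)^+\|\to0$ uniformly for $y\in A_m$. The claim therefore gives $n_m\in\mathbf N^+$ and $v_m\in K$ with

$$\|v_m\|\le2^{-m},\qquad (u-n_my)^+\le v_m\quad\forall y\in A_m.$$

Put $w_m=\sum_{i\ge m}v_i$. The vectors $(u-w_m)^+$ increase with $m$, and $(u-w_m)^+\le n_my$ for $y\in A_m$. By Lemma 2(i),

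$$q=\sum_m2^{-m}n_m^{-1}(u-w_m)^+\in\mathrm{qi}K .$$

Let $y\in A_j$. For $m\ge j$ the $m$th term is at most $2^{-m}y$. For $m<j$ it is at most $2^{-m}(u-w_j)^+\le2^{-m}n_jy$. Hence $q\le n_jy$.

(ii) By Lemma 1 and inner regularity, $-\mathrm{qi}K$ is the union of a $\nu$-null set and an increasing sequence of nonempty compact sets $-A_j$. Apply (i), (1) and Theorem 1(i). ∎

**Remark 2** In $l^p$ the direction can be written down. Take $q\in l^p$ with $q_n>0$ so small that $\nu\{y\mid -q_n<y_n<0\}\le2^{-n}$, and apply the Borel–Cantelli lemma.

When (C) fails, there is a single curve on which every direction fails almost everywhere.

**Theorem 3** If $Y$ does not have property (C), then there is a continuous map $\gamma:[0,1]\to\mathrm{qi}K$ such that, for every $q\in\mathrm{qi}K$, the set $\{s\in[0,1]\mid\varphi_{q,K}(-\gamma(s))<0\}$ has Lebesgue measure zero.

**Proof** We first construct $\gamma$. Since Lemma 3(ii) fails, there is $\eta>0$ such that for each $n\in\mathbf N^+$ we can find finitely many $b_{n,k}\in[0,u]$ with

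$$\|b_{n,k}\|\le2^{-n}\eta,\qquad\Big\|\bigvee_kb_{n,k}\Big\|>2\eta .$$

Put $a_{n,k}=b_{n,k}/\eta$, $A_{n,k}=\{\omega\in\Omega\mid a_{n,k}(\omega)\ge1\}$ and $A_n=\bigcup_kA_{n,k}$.

Choose $y_n^*\in K^*$ of norm one with $y_n^*(\bigvee_kb_{n,k})>2\eta$. Its restriction to $C(\Omega)$ is a positive Radon measure $\mu_n$ of mass at most $1$. Since $\bigvee_kb_{n,k}\le\eta+1_{A_n}$ pointwise, we have $\mu_n(A_n)>\eta$. Partition $A_n$ into Borel sets $A'_{n,k}\subset A_{n,k}$, and put

$$p_{n,k}=\mu_n(A'_{n,k})/\mu_n(A_n),\qquad\text{so that}\quad\sum_kp_{n,k}=1.$$

Choose pairwise disjoint closed intervals $I_{n,k}\subset(0,1/n)$ of lengths $p_{n,k}/(2n)$, allowing single points. Let $a_n:\mathbf R\to K$ be the continuous map of period $1/n$ that equals $a_{n,k}$ on $I_{n,k}+\frac1n\mathbf Z$ and is affine on the gaps. Then $\|a_n(s)\|\le2^{-n}$ for all $s$. Define

$$\gamma(s)=F\big((a_n(s))_n\big).$$

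All the series involved converge uniformly, so $\gamma$ is continuous. By Lemma 2(ii), $\gamma(s)\in[0,u]\cap\mathrm{qi}K$.

Next, fix $q\in\mathrm{qi}K$. We may assume that $q$ detects some $\gamma(s)$, and then $q\in C(\Omega)$. By (2), there is $\delta>0$ with $\|(u-q/(2\delta))^+\|\le\eta/4$. The function $(u-q/(2\delta))^+$ is at least $1/2$ on $V=\{\omega\mid q(\omega)\le\delta\}$. Hence $\mu_n(V)\le\eta/2$ for every $n$, and so

$$\sum\{p_{n,k}\mid A_{n,k}\subset V\}\le\tfrac12. \tag{4}$$

Let $G_n$ be the union of the sets $I_{n,k}+\frac1n\mathbf Z$ over those $k$ with $A_{n,k}\not\subset V$. By (4), $G_n$ occupies at least a quarter of every interval of length $1/n$.

Suppose that $tq\le\gamma(s)$ with $t>0$, and that $s\in G_n$. Then $a_n(s)=a_{n,k}$ for some $k$ such that $A_{n,k}\setminus V$ contains a point $\omega$. Evaluating (3) at $\omega$ gives

$$t\delta<tq(\omega)\le2^{-n}.$$

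So $s$ belongs to only finitely many $G_n$. The parameters $s$ for which $q$ detects $\gamma(s)$ therefore lie in $\bigcup_NZ_N$, where $Z_N=[0,1]\setminus\bigcup_{n\ge N}G_n$.

Write $|\cdot|$ for Lebesgue measure. For every bounded interval $J$,

$$|Z_N\cap J|\le\limsup_n|J\setminus G_n|\le\tfrac34|J| .$$

Thus $Z_N$ has no density point, and it is null by the Lebesgue density theorem. ∎

**Corollary 1** For a separable Banach lattice $Y$, the following statements are equivalent.

(i) $Y$ has property (C).

(ii) Every compact subset of $\mathrm{qi}K$ has a lower bound in $\mathrm{qi}K$.

(iii) For every Borel probability measure $\nu$ on $Y$, some $q\in\mathrm{qi}K$ satisfies $\{y\mid\varphi_{q,K}(y)<0\}=-\mathrm{qi}K$ up to a $\nu$-null set.

(iv) For every Borel probability measure $\nu$ on $-\mathrm{qi}K$, some $q\in\mathrm{qi}K$ satisfies $\nu\{y\mid\varphi_{q,K}(y)<0\}>0$.

**Proof** Theorem 2 shows that (i) implies (ii) and (iii), and clearly (iii) implies (iv). If (i) fails, take $\gamma$ from Theorem 3. Then $\gamma([0,1])$ violates (ii), and the image of Lebesgue measure under $-\gamma$ violates (iv). ∎

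**Example 1** In $L^p[0,1]$, $1\le p<\infty$, one may take $\gamma(s)(\tau)=(\tau-s)^2$. Indeed, if $0<s<1$ and $tq\le\gamma(s)$ with $t>0$, then $\frac1{2r}\int_{s-r}^{s+r}q\to0$ as $r\downarrow0$. But for almost every $s$ this limit equals $q(s)>0$.

**Remark 3** Without order continuity, atomicity does not imply (C).

**Example 2** Let $Y$ consist of the sequences $y=(y_j)$, $y_j\in\mathbf R^j$, such that $\frac1j\sum_{i\le j}|y_j(i)-\lambda|\to0$ for some $\lambda\in\mathbf R$. With the coordinatewise order and the norm $\sup_j\frac1j\sum_{i\le j}|y_j(i)|$, it is a separable atomic Banach lattice. We may take for $u$ the vector with all entries $1$. The unit vectors of the $j$th block have norm $1/j$, while their supremum lies in $[0,u]$ and has norm $1$. So Lemma 3(ii) fails, and Theorem 3 applies.

## 3 Separation theorems via families of directions

We now require equality in Theorem 1(i) at every point, and allow several directions.

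**Definition 2** Let $S$ be a proper closed convex set that has an admissible direction. Then $\kappa(S)$ is the least cardinality of a set $Q$ of admissible directions such that

$$\bigcup_{q\in Q}\{y\mid\varphi_{q,S}(y)<0\}=-\mathrm{qri}S. \tag{5}$$

If there is no such $Q$, we write $\kappa(S)=\infty$ and regard this as larger than every cardinal.

Let $\mathcal B$ be the space of all sequences of positive integers, with the product topology. We use the following cardinals.

- The dominating number $\mathfrak d$ is the least size of a set $R\subset\mathcal B$ such that every element of $\mathcal B$ lies termwise below an element of $R$. Equivalently, it is the least number of compact sets that cover $\mathcal B$.
- $\mathrm{cov}(\mathcal N)$ is the least number of Lebesgue null sets that cover $[0,1]$.
- $\mathrm{cof}(\mathcal N)$ is the least size of a family of null sets such that every null set is contained in one of them.

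One has $\aleph_1\le\mathfrak d\le\mathrm{cof}(\mathcal N)\le\mathfrak c=2^{\aleph_0}$ [15]. We need two known results.

(a) *Hurewicz's theorem* [16, Theorem 21.18]. If an analytic subset $A$ of a Polish space $X$ is not $F_\sigma$, then there is a compact set $\Delta\subset X$ such that $\Delta\cap A$ is homeomorphic to $\mathcal B$.

(b) *Bartoszyński's theorem* ([10]; see [17, Theorem 3.16 and Section 4]). Let $\beta\in\mathcal B$ tend to infinity. A *$\beta$-slalom* is a sequence $\sigma$ of subsets of $\mathbf N^+$ such that $\sigma(n)$ has at most $\beta(n)$ elements. It *captures* $g\in\mathcal B$ if $g(n)\in\sigma(n)$ for all large $n$. The least number of $\beta$-slaloms needed to capture all elements of $\mathcal B$ is $\mathrm{cof}(\mathcal N)$.

**Theorem 4** Let $S$ be a proper closed convex subset of a separable Banach space, and suppose that $S$ has an admissible direction. If $\mathrm{ri}S\ne\varnothing$, then $\kappa(S)=1$. If $\mathrm{ri}S=\varnothing$, then $\kappa(S)\ge\mathfrak d$.

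**Proof** After a translation, $0\in S$. Let $Z$ be the closed linear span of $S$. Call $y\in S$ a support point if some nonzero $z^*\in Z^*$ attains its minimum over $S$ at $y$. Such a point is not in $\mathrm{qri}S$, since $z^*$ would otherwise vanish on $S-y$, and hence on $Z$.

If $\mathrm{ri}S\neq\varnothing$, then every point of $S\setminus\mathrm{ri}S$ is a support point, so $\mathrm{qri}S=\mathrm{ri}S$. An admissible direction lies in $Z$ and therefore detects every point of $\mathrm{ri}S$. This case is [8, Theorem 3].

Let $\mathrm{ri}S=\varnothing$. By the Bishop–Phelps theorem the support points are dense in $S$, so every closed set contained in $\mathrm{qri}S$ is nowhere dense in $S$. By admissibility and Lemma 1, $\mathrm{qri}S$ is a dense $G_\delta$ subset of $S$. Baire's theorem shows that it is not $F_\sigma$. Take $\Delta$ from (a) with $A=\mathrm{qri}S$.

If $Q$ satisfies (5), then the compact sets $\Delta\cap(S+q/n)$, with $q\in Q$ and $n\in\mathbf N^+$, have union $\Delta\cap\mathrm{qri}S$. So there are at least $\mathfrak d$ of them. Since $\mathfrak d$ is uncountable, $Q$ has at least $\mathfrak d$ elements. ∎

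**Remark 4** For a cone, every point of $\mathrm{qri}S$ is detected by some admissible direction, so $\kappa(S)\le\mathfrak c$. For the free disposal sets and co-radiant sets of [8], even all directions together may not suffice. The reason is that $\mathrm{qi}(A+K)$ can be larger than $A+\mathrm{qi}K$; compare Zălinescu [18].

**Example 3** In $l^2$, let $c=(2^{-n})_n$, $v=((-1)^n2^{-n})_n$, $z=(0,4^{-2},4^{-3},\dots)$ and

$$S=\{c+\theta v\mid|\theta|\le1\}+l^2_+ .$$

This is a closed convex free disposal set contained in $l^2_+\setminus\{0\}$, so it is both an improvement set and a co-radiant set. For each $n$ it contains a point whose $n$th coordinate is zero. It follows that its admissible directions are exactly the vectors with all coordinates positive.

Suppose that $y^*\in l^2$ attains its minimum over $S$ at $c+z$. Then $y^*\ge0$ and $y^*(z)=y^*(v)=0$, which forces $y^*=0$. Hence $c+z\in\mathrm{qi}S$.

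If an admissible $q$ detected $c+z$, we would have $z-tq\ge\theta v$ for some $t>0$ and some $\theta$. The coordinates $n\ge2$ force $\theta=0$. The first coordinate then gives $q_1\le0$, a contradiction. Thus $\kappa(S)=\infty$.

**Theorem 5** Let $Y$ be a separable Banach lattice with $\mathrm{int}K=\varnothing$.

(i) $\mathfrak d\le\kappa(K)\le\mathrm{cof}(\mathcal N)$.

(ii) If $Y$ has property (C), then $\kappa(K)=\mathfrak d$. Otherwise $\kappa(K)\ge\mathrm{cov}(\mathcal N)$.

(iii) If the norm is order continuous and $Y$ is not atomic, then $\kappa(K)=\mathrm{cof}(\mathcal N)$.

**Proof** (i) Since $\mathrm{ri}K=\mathrm{int}K$, the lower bound follows from Theorem 4.

For the upper bound, let $\{d_k\}$ be a countable dense additive subgroup of $Y$. Let $\Sigma$ be a family of $\mathrm{cof}(\mathcal N)$ slaloms as in (b), with $\beta(n)=n$. For $\sigma\in\Sigma$ put

$$w_\sigma=\sum_n\ \sum\big\{|d_k|\ \big|\ k\in\sigma(n),\ \|d_k\|\le2^{-n}\big\}.$$

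This series converges absolutely. Let $W$ be the set of all vectors $w_\sigma+|d_{k_1}|+\cdots+|d_{k_N}|$. It has at most $\mathrm{cof}(\mathcal N)$ elements. Every $v\in Y$ can be written as $v=\sum_nd_{g(n)}$ with $\|d_{g(n)}\|\le2^{-n}$ for $n\ge2$. Some $\sigma\in\Sigma$ captures $g$, so $v\le w$ for some $w\in W$.

Let $R\subset\mathcal B$ be a dominating set of size $\mathfrak d$. By Lemma 2(i),

$$q_{w,r}=\sum_m2^{-m}r(m)^{-1}(u-w/m)^+\in\mathrm{qi}K,\qquad w\in W,\ r\in R .$$

There are at most $\mathrm{cof}(\mathcal N)$ such directions.

Given $y\in\mathrm{qi}K$, choose $n_m$ with $\|(u-n_my)^+\|\le2^{-m}$. Choose $w\in W$ with $w\ge\sum_mm(u-n_my)^+$, and $r\in R$ with $r(m)\ge n_m$ for all $m$. Then $u-n_my\le w/m$, so $(u-w/m)^+\le r(m)y$. Hence $q_{w,r}\le y$, and $q_{w,r}$ detects $y$.

(ii) The Polish space $\mathrm{qi}K$ is a continuous image of $\mathcal B$, so it is a union of $\mathfrak d$ compact sets. Under (C), Theorem 2 supplies one direction for each of them. If (C) fails and $Q$ satisfies (5), then the null sets that Theorem 3 associates with the elements of $Q$ cover $[0,1]$.

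(iii) By [19, Theorem 1.b.14], we may regard $Y$ as an ideal of $L^1(P)$ for a probability measure $P$, with $u=1$. Order continuity gives $\|1_A\|\to0$ as $P(A)\to0$. Since $Y$ is not atomic, $P$ has an atomless part $\Theta$ of positive measure. Let $P_0$ be $P$ conditioned on $\Theta$.

Choose $\beta\in\mathcal B$ tending to infinity such that $\|1_A\|\le2^{-n}$ whenever $A\subset\Theta$ and $P_0(A)\le1/\beta(n)$. For each $n$, choose $P_0$-independent sets $A_{n,k}\subset\Theta$, $k\in\mathbf N^+$, with $P_0(A_{n,k})=1/\beta(n)$.

Let $Q$ satisfy (5). By (2), each $q\in Q$ is positive almost everywhere, so there is $\delta_q>0$ with $P_0(q\le\delta_q)\le1/2$. Put

$$\sigma_q(n)=\{k\mid q\le\delta_q\text{ almost everywhere on }A_{n,k}\}.$$

The union of any $\beta(n)$ of the sets $A_{n,k}$ has $P_0$-measure $1-(1-1/\beta(n))^{\beta(n)}>1/2$. Hence $\sigma_q$ is a $\beta$-slalom.

Given $g\in\mathcal B$, put $y=F\big((1_{A_{n,g(n)}})_n\big)\in\mathrm{qi}K$. There are $q\in Q$ and $t>0$ with $tq\le y$. By (3), $tq\le2^{-n}$ almost everywhere on $A_{n,g(n)}$, so $\sigma_q$ captures $g$. By (b), $Q$ has at least $\mathrm{cof}(\mathcal N)$ elements. Together with (i), this proves (iii). ∎

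**Remark 5** The use of independent sets in (iii) comes from [10]. The set $W$ is built as in the computation of the cofinality of $l^1$ [10-11]. For $Y=L^p[0,1]$, the substitution $q\mapsto1/q$ reduces (iii) to the cofinality of the ordered space $L^0$, which is known from Fremlin's work [11]. We do not determine the exact value of $\kappa(K)$ when $Y$ has neither property (C) nor an order continuous norm.

**Corollary 2** If $Y$ is a separable Banach lattice with order continuous norm, then

$$\kappa(K)=\begin{cases}1,&\dim Y<\infty,\\ \mathfrak d,&\dim Y=\infty\text{ and }Y\text{ is atomic},\\ \mathrm{cof}(\mathcal N),&Y\text{ is not atomic}.\end{cases}$$

In particular, if ZFC is consistent, it does not decide whether $l^2_+$ and $L^2_+[0,1]$ need the same number of directions.

**Proof** If $\mathrm{int}K\ne\varnothing$, then $Y$ is lattice isomorphic to $C(\Omega)$, whose norm is order continuous only in finite dimension. So the formula follows from Remark 1 and Theorems 4 and 5. The continuum hypothesis gives $\mathfrak d=\mathrm{cof}(\mathcal N)$, while $\mathfrak d<\mathrm{cof}(\mathcal N)$ in the random real model [15]. ∎

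**Remark 6** A cone that is not a lattice cone may need $\mathfrak c$ directions. Since $\mathrm{cof}(\mathcal N)<\mathfrak c$ in the Sacks model [15], the upper bound in Theorem 5(i) cannot be proved for all closed convex cones.

**Example 4** Let $Y$ be the space of self-adjoint Hilbert–Schmidt operators on the real space $L^2[0,1]$, and let $S$ be the self-dual cone of positive semidefinite operators. For $0<s<1$ put

$$e_{s,n}(\tau)=\mathrm{sgn}(\tau-s)\,\frac{\tau^n}{n!},\qquad M_s=\sum_{n\ge0}e_{s,n}\otimes e_{s,n}.$$

The functions $e_{s,n}$ span a dense subspace. So $\mathrm{tr}(M_sB)>0$ for all $B\in S\setminus\{0\}$, and $M_s\in\mathrm{qi}S$.

Let $q$ be admissible, and let $v$ be an eigenvector of $q$ with positive eigenvalue. If $q$ detects $M_s$, there is $c>0$ such that $\langle v,x\rangle^2\le c\sum_n\langle e_{s,n},x\rangle^2$ for all $x$. By the Riesz representation theorem, $v=\sum_nc_ne_{s,n}$ with $(c_n)\in l^2$. Thus $v(\tau)=\mathrm{sgn}(\tau-s)g_s(\tau)$ for an entire function $g_s$.

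If this held for two values $s<s'$, then $g_s=g_{s'}$ on $(0,s)$ and $g_s=-g_{s'}$ on $(s,s')$. This gives $v=0$, which is impossible. So each direction detects at most one $M_s$, and $\kappa(S)=\mathfrak c$.

## 4 Applications in vector optimization

Let $Y$ be a separable Banach lattice, and consider

$$(\mathrm{VOP})\qquad\min f(x),\quad\text{s.t. }x\in D,$$

where $f:D\to Y$. We call (VOP) a *Borel problem* if $D$ is a Borel subset of a Polish space and $f$ is Borel measurable.

Let $E$ be a proper closed convex free disposal set, so that $E+K=E$. The main case is $E=K$. Since $E+\mathrm{qi}K\subset\mathrm{qi}E=\mathrm{qri}E$, every $q\in\mathrm{qi}K$ is admissible for $E$. Following [8], the set of weakly efficient solutions is

$$\mathrm{WAE}(f,D,\mathrm{qi}E)=\{\bar x\in D\mid f(D)\cap(f(\bar x)-\mathrm{qi}E)=\varnothing\}.$$

The points accepted by the scalar test with direction $q$ form the set

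$$T_E(q)=\{\bar x\in D\mid\varphi_{q,E}(f(x)-f(\bar x))\ge0,\ \forall x\in D\}.$$

For $E=K$, the condition $\bar x\in T_K(q)$ says that $\bar x$ minimizes $\varphi_{q,K}(f(\cdot)-f(\bar x))$ over $D$. This is the necessary condition in [8, Theorem 7 and Corollary 10]. By Theorem 1, we always have $\mathrm{WAE}(f,D,\mathrm{qi}E)\subset T_E(q)$.

**Theorem 6** Let $Y$ have property (C), and suppose that $\mathrm{qi}E=E+\mathrm{qi}K$, as is the case when $E$ is a translate of $K$. For every Borel problem (VOP) and every Borel probability measure $\mu$ on $D$, there is $q\in\mathrm{qi}K$ such that, for $\mu$-almost every $\bar x\in D$,

$$\bar x\in\mathrm{WAE}(f,D,\mathrm{qi}E)\iff\bar x\in T_E(q).$$

**Proof** By Lemma 1, the set

$$\Gamma=\{(\bar x,x,y)\in D\times D\times\mathrm{qi}K\mid f(\bar x)-f(x)-y\in E\}$$

is Borel. By the assumption on $E$, its projection to the first factor is $D_0=D\setminus\mathrm{WAE}(f,D,\mathrm{qi}E)$. So $D_0$ is analytic, and hence measurable for the completion of $\mu$.

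The Jankov–von Neumann theorem [16, Theorem 18.1] gives maps $x(\cdot)$ and $y(\cdot)$ on $D_0$, measurable for this completion, such that $(\bar x,x(\bar x),y(\bar x))\in\Gamma$ for all $\bar x\in D_0$. The image of $\mu|_{D_0}$ under $y(\cdot)$ is a finite Borel measure on the Polish space $\mathrm{qi}K$. It is therefore carried by an increasing sequence of compact sets.

By Theorem 2(i), there is $q\in\mathrm{qi}K$ such that, for almost every $\bar x\in D_0$, we have $y(\bar x)-tq\in K$ for some $t>0$. For such $\bar x$,

$$f(\bar x)-f(x(\bar x))-tq\in E+K=E .$$

By (1), $\bar x\notin T_E(q)$. The other implication holds at every point. ∎

**Remark 7** If $E$ is an improvement set, that is, $0\notin E$, then the assumption $\mathrm{qi}E=E+\mathrm{qi}K$ is necessary. Indeed, let $y\in\mathrm{qi}E\setminus(E+\mathrm{qi}K)$, let $f$ be the identity on $D=\{0,y\}$, and let $\mu$ be the point mass at $y$. Then $y$ is not weakly efficient, but $y\in T_E(q)$ for every $q\in\mathrm{qi}K$.

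**Theorem 7** If $Y$ does not have property (C), then there is a continuous map $f:[0,1]\to Y$ such that $\mathrm{WAE}(f,[0,1],\mathrm{qi}K)=\{0\}$, while $\bigcap_{q\in Q}T_K(q)$ has Lebesgue measure one for every nonempty countable set $Q\subset\mathrm{qi}K$.

**Proof** Take $\gamma$ from Theorem 3 and put $f(s)=s\gamma(s)$. Then $f(0)=0$, and $f(s)\in\mathrm{qi}K$ for $s>0$. Since $K\cap(-\mathrm{qi}K)=\varnothing$, the only weakly efficient solution is $0$.

If $s\notin T_K(q)$, then there are $x\in[0,1]$ and $t>0$ with $tq\le f(s)-f(x)\le\gamma(s)$. By Theorem 3, these $s$ form a null set for each $q$, and a countable union of null sets is null. ∎

**Example 5** In $L^2[0,1]$, let $f(s)(\tau)=s(\tau-s)^2$ for $s\in[0,1]$. This objective is a cubic polynomial in one real variable, and $s=0$ is its only weakly efficient solution. By Example 1 and the proof of Theorem 7, the scalar test accepts almost every feasible point, whichever admissible direction is used.

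**Corollary 3** The least cardinality of a set $Q\subset\mathrm{qi}K$ such that

$$\mathrm{WAE}(f,D,\mathrm{qi}K)=\bigcap_{q\in Q}T_K(q)$$

for every problem (VOP) is $\kappa(K)$. The same number is already needed for the single problem $\min y$, s.t. $y\in K$. For $1\le p<\infty$, it is $\mathfrak d$ in $l^p$ and $\mathrm{cof}(\mathcal N)$ in $L^p[0,1]$.

**Proof** If $Q$ satisfies (5) with $S=K$, the equality holds for every problem by the definitions. In the problem $\min y$, s.t. $y\in K$, a point $\bar y$ fails to be weakly efficient exactly when $\bar y\in\mathrm{qi}K$. Moreover, $\bar y\notin T_K(q)$ exactly when $q$ detects $\bar y$. So the equality for this problem is (5). The values follow from Corollary 2. ∎
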